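# The weighted matroid intersection auction, analyzed by domination

Claude

*Autonomous unpublished manuscript*

**Author's note.** This manuscript was written by an AI model, independently of the authors of [1–3]. The algorithm and the theorem come from [2, 3]. The contribution is the proof.

**Abstract.** For $0<\varepsilon\le 1/10$, the auction algorithm for weighted matroid intersection on $n$ elements is known to reach a certified $(1-5\varepsilon)$-approximation within $\lceil 3\varepsilon^{-1}\log(2n)+2\varepsilon^{-2}\rceil$ phases. We give a simpler, self-contained proof with the same phase updates and constants. A rejected element that keeps its positive utility must have failed an independence test, so the tested set spans it. A textbook comparison of weighted ranks turns this observation into the one-phase estimate, and also gives the dual bound. No auxiliary optimal basis or case analysis of exchanges is needed.

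## 1 The certificate, the recurrence, and the main statement

The auction of Terao [2], which builds on that of Huang and Kobayashi [1], keeps a solution $X$, prices $\pi$ on $X$, and utilities $q$. We use the formulation in [3], restated in Section 2. At a boundary between phases, put

$$P=\pi(X),\qquad Q=\max_{B\text{ basis of }\mathcal M_1}q(B),\qquad D=P+Q.$$

Let $M$ be the largest weight of a boundary solution so far, and let $g=D-M$. Section 3 shows that $D\ge\mathrm{OPT}$. Call a boundary *certified* if $g<5\varepsilon D$. At such a boundary,

$$M>(1-5\varepsilon)D\ge(1-5\varepsilon)\mathrm{OPT}.\tag{1}$$

A phase that starts from $X^*$ and takes $P,D$ to $P',D'$ satisfies

$$D'\le\frac{D+\varepsilon(1+2\varepsilon)\,w(X^*)}{1+\varepsilon}+3(P'-P).\tag{2}$$

This recurrence and the following theorem are from [3].

**Theorem 1.** *Let $0<\varepsilon\le1/10$, and suppose that $n\ge1$ elements remain once the loops of either matroid and the elements of nonpositive weight are deleted. The auction reaches a boundary with $g<5\varepsilon D$ within*

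$$T_*=\left\lceil3\varepsilon^{-1}\log(2n)+2\varepsilon^{-2}\right\rceil$$

*phases. After $T_*$ phases, or after $\lceil10\varepsilon^{-2}\log(2n)\rceil$ phases, the heaviest boundary solution is a $(1-5\varepsilon)$-approximation. Running $T_*$ phases takes*

$$O\!\left(n\varepsilon^{-1}\log^2(2n)+n\varepsilon^{-2}\log(2n)\right)$$

*independence-oracle queries.*

The closest proofs are in [3] and in the revised version of [2], which treats a modified auction. They share one argument for a phase ([3, Lemma 2 and Appendix A]; [2, Lemmas 8 and 13]). It extends the history of the phase to an optimal basis and shows that rejected elements compatible with the history lose utility. It then puts allowances on that basis and checks three kinds of exchange to prove that the basis is still optimal.

We borrow the allowances but define them on the whole ground set. There is then no basis to construct or prove optimal, because the algorithm's failed tests already show that the allowances dominate the new utilities. We never need to know that the history extends to an optimal basis, or to characterize the sets that do. Finally, (2) is solved by a routine geometric sum, in place of the conditional contraction and logarithmic summation of [3]. The phase properties that we need are all proved here, including those that [3] imports from [2].

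Our comparison tool, Lemma 2, is a standard consequence of the greedy theorem [4]. Its hypothesis is a weighted form of domination in Fleiner's matroid kernels [5]. According to [3], the first analysis in [2] also compared spans of threshold sets, together with a residual-value function and a two-stage argument. We know that analysis only through this description.

## 2 The algorithm and the properties we need

### 2.1 Labels, utilities, and the scan

Let $\mathcal M_i=(E,\mathcal I_i)$, $i=1,2$, be loopless matroids with $|E|=n\ge 1$, and let $w:E\to\mathbb R_{>0}$. Write $\mathrm{OPT}$ for the largest weight of a common independent set, so that $w_{\max}:=\max_e w(e)\le\mathrm{OPT}$. We write $v(S)=\sum_{e\in S}v(e)$, and $C_2(X,e)$ for the fundamental circuit of $e$ in $\mathcal M_2$. Logarithms without a base are natural.

Put $\beta=1+\varepsilon$ and $\Lambda=\{2w_{\max}\beta^{-k}:k=0,1,\dots\}$. For $0<u\le w_{\max}$, let $\lceil u\rceil_\Lambda$ be $u$ rounded up to the grid $\Lambda$. For $u\le0$, let it be $0$. Then

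$$u\le\lceil u\rceil_\Lambda\le\beta u\le u+\varepsilon w(e)\qquad\text{whenever }0<u\le w(e).\tag{3}$$

The state is a set $X$ of *owners*, initially empty, each carrying labels $\pi$ and $\kappa$. An owner $e$ has price $p(e)=\pi(e)$ and utility $q(e)=\kappa(e)$. For a nonowner $e$,

$$p(e)=\begin{cases}0,&X+e\in\mathcal I_2,\\ \min\{\pi(f):f\in C_2(X,e)-e\},&\text{otherwise,}\end{cases}\qquad q(e)=\lceil w(e)-p(e)\rceil_\Lambda .$$

A phase runs as follows.

1. Record $X^*=X$ and $q^*=q$, start the history $Y=X^*$, and choose a $q^*$-maximum basis $B\supseteq X^*$ of $\mathcal M_1$. For $\lambda\ge0$, define the *test set*
$$S_\lambda=\{b\in B:q^*(b)>\lambda\}\cup\{y\in Y:q^*(y)=\lambda\},$$
which grows as $Y$ does.

2. Visit the elements $e\in E\setminus X^*$ once each, in any order. Let $\lambda=q^*(e)$, let $p_e$ be the current price of $e$, and let $u_e=w(e)-p_e$. Accept $e$ exactly when
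$$S_\lambda+e\in\mathcal I_1,\qquad u_e>0,\qquad u_e+\varepsilon w(e)\ge\lambda.$$

3. As soon as $e$ is accepted, add it to $Y$ and to $X$. If this creates an $\mathcal M_2$-circuit in $X$, evict from $X$ an element other than $e$ with least $\pi$ on that circuit. Give $e$ the labels
$$\pi(e)=p_e+\varepsilon w(e),\qquad\kappa(e)=u_e+\varepsilon w(e).$$

The output is the heaviest set $X$ seen at a boundary.

### 2.2 Basic properties of a phase

Fix a phase. Primes denote values at its end, $Y$ is its final history, and $A=Y\setminus X^*$. An evicted element stays in $Y$, and in the proof it keeps its labels until the phase ends. This is unambiguous because no element is scanned after entering $Y$.

Appendix A proves the following properties.

**(i)** Throughout, $X\in\mathcal I_2$. Labels are positive and satisfy $\pi+\kappa=(1+2\varepsilon)w$ and $\pi\le\beta w$. Also $P'-P=\varepsilon w(A)$.

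**(ii)** For $z>0$, we have $p(e)\ge z$ if and only if $\{x\in X:\pi(x)\ge z\}$ spans $e$ in $\mathcal M_2$. Prices never decrease.

**(iii)** On $Y$, both $q^*\le\kappa$ and $q'\le\kappa$. For $e\notin Y$, we have $q'(e)\le\lceil u_e\rceil_\Lambda\le q^*(e)$.

**(iv)** Every test set $S_\lambda$ stays independent in $\mathcal M_1$.

**(v)** The greedy algorithm for $q'$ in $\mathcal M_1$, with ties broken in favor of $X'$, selects all of $X'$.

The only optimization result we quote is the greedy theorem [4]: the greedy algorithm, in any order of nonincreasing weight $v$, finds a $v$-maximum basis, and every $v$-maximum basis contains a basis of each level set $\{v\ge z\}$ or $\{v>z\}$. In particular, (v) shows by induction that Step 1 is always possible. With (i), it also shows that every boundary solution is a common independent set.

## 3 The price bound from domination

For a matroid on $E$ with rank function $r$, and for $v:E\to\mathbb R_{\ge0}$, let $\rho(v)$ be the maximum $v$-weight of a basis. This is also the maximum over independent sets. We write $\rho_i$ for the matroid $\mathcal M_i$.

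**Lemma 2 (domination).** *Let $v,d:E\to\mathbb R_{\ge0}$. If each $e$ with $v(e)>d(e)$ is spanned by $\{f:d(f)\ge v(e)\}$, then $\rho(v)\le\rho(d)$.*

*Proof.* By hypothesis, $\{d\ge z\}$ spans $\{v\ge z\}$ for every $z>0$. A $v$-maximum basis has exactly $r(\{v\ge z\})$ elements of weight at least $z$, and likewise for $d$. Hence

$$\rho(v)=\int_0^\infty r(\{v\ge z\})\,\mathrm dz\le\int_0^\infty r(\{d\ge z\})\,\mathrm dz=\rho(d).\qquad\square$$

By (ii), the lemma applies in $\mathcal M_2$ with $v=p$ and with $d$ equal to $\pi$ on $X$ and to $0$ elsewhere. It gives $\rho_2(p)\le P$. Moreover $w\le p+q$, by (i) for owners and by upward rounding for nonowners. The usual weight-splitting bound, as in [1–3], follows:

$$\mathrm{OPT}\le\rho_2(p)+\rho_1(q)\le P+Q=D.\tag{4}$$

## 4 One phase, proved by domination

**Lemma 3.** *Every phase satisfies*

$$Q'\le\frac Q\beta+\sum_{y\in Y}\left(\kappa(y)-\frac{q^*(y)}\beta\right).\tag{5}$$

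*Proof.* Let $d=\kappa$ on $Y$ and $d=q^*/\beta$ on $E\setminus Y$. The summands in (5) are nonnegative by (iii), so the right side is at least $\rho_1(d)$. It remains to check the hypothesis of Lemma 2 in $\mathcal M_1$ for $v=q'$.

Suppose that $q'(e)>d(e)$. By (iii), $e\notin Y$ and

$$q^*(e)/\beta<q'(e)\le\lceil u_e\rceil_\Lambda\le q^*(e).$$

The last three numbers are positive grid values, so they share one value $\lambda$. Thus $u_e>0$, and $u_e+\varepsilon w(e)\ge\lambda$ by (3). Since $e$ was rejected, it failed the independence test. By (iv), $S_\lambda$ spans $e$.

Every $f\in S_\lambda$ has $d(f)\ge\lambda=q'(e)$. Indeed, if $f\in Y$, then $d(f)\ge q^*(f)\ge\lambda$. Otherwise $q^*(f)$ is a grid value above $\lambda$, hence at least $\beta\lambda$. $\square$

For $y\in X^*$, the summand in (5) equals $(\varepsilon/\beta)\kappa(y)$. For $y\in A$, price monotonicity gives $q^*(y)\ge u_y$, so the summand is at most $(\varepsilon/\beta)u_y+\varepsilon w(y)\le2\varepsilon w(y)$. By (i),

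$$Q'\le\frac{Q+\varepsilon\,\kappa(X^*)}\beta+2(P'-P),\qquad P'=\frac{P+\varepsilon\,\pi(X^*)}\beta+(P'-P),$$

where the identity holds because $P=\pi(X^*)$. Adding the two and using $\pi+\kappa=(1+2\varepsilon)w$ proves (2).

## 5 One geometric sum

Let the auction run indefinitely, and index its boundaries by $t=0,1,\dots$. By (i), $P_t$ is nondecreasing and $0\le P_t\le\beta w(X_t)\le\beta\,\mathrm{OPT}$. By (3), $D_0\le\beta n\,\mathrm{OPT}$. Put

$$h_t=\max\{D_t-(1+2\varepsilon)M_t,\ 0\}.$$

Since $w(X_t)\le M_t\le M_{t+1}$, inequality (2) gives $h_{t+1}\le h_t/\beta+3(P_{t+1}-P_t)$. Therefore

$$h_t\le\beta^{-t}D_0+3\sum_{j=1}^t\beta^{-(t-j)}(P_j-P_{j-1}).$$

Let $s=\lceil\log_\beta n\rceil$. Summing over $t\ge s$, with $\sum_{k\ge0}\beta^{-k}=\beta/\varepsilon$ and $\beta\le1.1$, gives

$$\sum_{t\ge s}h_t\le\frac\beta\varepsilon\left(\beta^{-s}D_0+3\beta\,\mathrm{OPT}\right)\le\frac{4\beta^2}\varepsilon\,\mathrm{OPT}<\frac6\varepsilon\,\mathrm{OPT}.\tag{6}$$

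At an uncertified boundary, $M_t\le\mathrm{OPT}\le D_t$ implies

$$h_t\ge g_t-2\varepsilon M_t\ge3\varepsilon D_t\ge3\varepsilon\,\mathrm{OPT}.$$

By (6), fewer than $2\varepsilon^{-2}$ boundaries $t\ge s$ are uncertified. Also $s\le\log_\beta(2n)\le3\varepsilon^{-1}\log(2n)$. So fewer than $T_*$ boundaries of the entire run are uncertified, and some $t\le T_*$ is certified.

Since $M_t$ never decreases, (1) gives the approximation ratio for every budget of at least $T_*$ phases. This includes $\lceil10\varepsilon^{-2}\log(2n)\rceil$, because $3\varepsilon\le1$ and $2\le3\log(2n)$. Each phase takes $O(n\log(2n))$ queries, as shown in Appendix A. This proves Theorem 1. $\square$

## A The phase properties and the query count

**Labels (i).** Evicting an element of the unique circuit restores independence in $\mathcal M_2$. The claims about labels follow by induction from Step 3, since $0\le p_e<w(e)$ at acceptance. If an element is evicted, its price is $p_e$, and otherwise $p_e=0$. In both cases, accepting $e$ raises $P$ by $\varepsilon w(e)$.

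**Prices (ii).** This argument also appears in [2, Lemma 10]. A subset of the independent set $X$ spans an owner exactly when it contains that owner. It spans a nonowner $e$ exactly when $C_2(X,e)$ exists and the subset contains $C_2(X,e)-e$. This proves the equivalence.

When $e$ evicts $f$, the other elements of their circuit, including $e$, are now owners of price at least $\pi(f)$, and they span $f$. Hence the span of $\{x\in X:\pi(x)\ge z\}$ never shrinks, and no price falls.

**Utilities (iii).** An element outside $Y$ is a nonowner throughout the phase, so its inequalities follow from (ii). We have $q^*=\kappa$ on $X^*$, $q^*\le\kappa$ on $A$ by the acceptance rule, and $q'=\kappa$ on $X'$. Finally, an evicted element $y$ satisfies

$$w(y)-p'(y)\le w(y)-\pi(y)=\kappa(y)-2\varepsilon w(y).$$

So either $q'(y)=0$, or (3) gives $q'(y)\le\kappa(y)$.

**Test sets (iv).** Each $S_\lambda$ starts as a subset of $B$. It gains an element $e$ only after the test $S_\lambda+e\in\mathcal I_1$ succeeds.

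**The next basis (v).** This is a form of the gross substitutes property used in [1, Lemma 2.2], and we prove it directly. Suppose that the greedy algorithm skips $x\in X'$. Then $x$ comes last in some circuit $K$ of $\mathcal M_1$. Since $X'\subseteq Y$, the tie rule and (iii) give, for every $f\in K\setminus Y$,

$$q^*(f)\ge q'(f)>q'(x)=\kappa(x)\ge q^*(x).$$

So all elements of $K$ attaining $\lambda=\min_{f\in K}q^*(f)$ lie in $Y$, and hence in $S_\lambda$. Let $y$ be one of them. The elements of $K$ above level $\lambda$ are spanned by $\{b\in B:q^*(b)>\lambda\}$. Thus $S_\lambda-y$ spans $K-y$, and therefore spans $y$. This contradicts (iv).

**Queries.** By (v), Step 1 is one greedy run and takes at most $n$ queries. Each scanned element $e$ needs one query to $\mathcal M_1$ and one to decide whether $X+e\in\mathcal I_2$. If $X+e$ is dependent, use the binary search of [6, 7]: list $X$ by nonincreasing $\pi$ and find the shortest prefix that becomes dependent when $e$ is added. Its last element is a cheapest member of $C_2(X,e)-e$. This gives both $p_e$ and the element to evict in $O(\log(2n))$ queries, so a phase takes $O(n\log(2n))$ queries.
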